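# The complexity of the basis transform in linear switched systems below the minimum dwell time

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally identified submodels of a linear switched system must be brought to a common state basis before they can be combined. Bencherki, Türkay, and Akçay do this by linear algebra when every dwell time is at least the order $n$. We determine how far this condition can be relaxed in the worst case, for exact data, known switching, and known minimal submodels.

Suppose that there are $\sigma\ge2$ submodels and that the dwell times are at least $n-d$, with $d\ge1$. The existence of bases consistent with the data can be decided in time $L^{O(\sigma^2d^2)}$, where $L$ is the bit size of the instance. A record of length $N$ with finitely many solutions has at most $(\sigma dN)^{O(\sigma^2d^2)}$ of them. When $n$ is unrestricted, both exponents are optimal up to constant factors: the second unconditionally for $\sigma d\ge4$, and the first under the exponential time hypothesis for large $\sigma d$.

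For every fixed $n\ge2$ and unrestricted $\sigma$, dwell time $n-1$ already makes the problem complete for the existential theory of the reals. Unless $\mathrm{NP}=\mathrm{RP}$, the bases then cannot be found in polynomial time, even for persistently exciting inputs.

## 1 Introduction

A linear switched system (LSS) consists of finitely many linear submodels that share a continuous state, and a switching sequence that selects among them. State-space identification of such systems usually has two stages. The submodels are first estimated separately, each in an arbitrary state basis. The bases are then aligned by using the data around the switches [1–3]. Without the second stage, the model does not in general predict the output after a switch.

The second stage was studied in [1] for minimal submodels of a common order $n$. If a submodel remains active for $n$ samples, its state can be reconstructed in its own basis. Each switch then gives a linear equation in the unknown transformations, and a rank condition makes the solution unique. The minimum dwell time $n$ is regarded in [1] as a mild requirement.

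A shorter segment still carries information, but part of the state passes through it unobserved. The equations at its two ends become bilinear. We study the cost of this nonlinearity. It turns out to be governed by the product of the number of submodels and the number of samples by which the dwell time falls short of $n$.

### 1.1 Organization of the paper

Section 2 states the problems and compares our results with earlier work. Section 3 derives interpolation conditions for short segments, and Section 4 turns them into an algorithm and a bound on the number of solutions. Section 5 constructs records whose solution sets are prescribed algebraic sets. Section 6 deduces the lower bounds and the main result. Section 7 gives an example, and Section 8 concludes.

## 2 Problem formulation

Consider the LSS
$$
x(k+1)=A_{\varphi(k)}x(k)+B_{\varphi(k)}u(k),\qquad y(k)=C_{\varphi(k)}x(k)+D_{\varphi(k)}u(k) \tag{1}
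$$
for $0\le k<N$, where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^p$, and $\varphi(k)\in\{1,\dots,\sigma\}$ with $\sigma\ge2$. We call $(\varphi,u,y)$ a *record*. The maximal intervals on which $\varphi$ is constant are its *segments*, numbered $0,\dots,i^*$. Segment $i$ has mode $\nu_i$ and length $\delta_i$.

An *instance* consists of a record and local models $\hat{\mathcal P}_\nu=(\hat A_\nu,\hat B_\nu,\hat C_\nu,\hat D_\nu)$, $1\le\nu\le\sigma$. All instances satisfy the next two assumptions.

**Assumption 2.1 (Model set).** The local models are minimal of order $n$, stable, and without poles at zero. The sum of the moduli of the poles is different for different modes.

**Assumption 2.2 (Dwell time deficit).** For a given integer $0\le d<n$, every segment satisfies $\delta_i\ge n-d$.

Assumption 2.1 collects the conditions on the submodels in [1]. Our upper bounds use only observability. The dwell time condition of [1] is the case $d=0$.

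A *solution* of an instance is a matrix $T=[T_1\ \cdots\ T_\sigma]$ with real nonsingular $n\times n$ blocks and $T_1=I_n$, such that (1) with
$$
(A_\nu,B_\nu,C_\nu,D_\nu)=(T_\nu\hat A_\nu T_\nu^{-1},\;T_\nu\hat B_\nu,\;\hat C_\nu T_\nu^{-1},\;\hat D_\nu)
$$
reproduces the record from some initial state. Let $\mathcal T$ be the set of solutions. The condition $T_1=I_n$ removes the one free similarity transformation. Thus, for a record generated by an LSS with the given local models, the hybrid input $(\varphi,u)$ is *persistently exciting* (PE) in the sense of [1, Definition 4.1] exactly when $|\mathcal T|=1$.

In statements about computation, the entries of an instance are rational, and $L$ is its length in bits.

**Problem 2.1 (Main problem).** Given an instance, decide whether $\mathcal T$ is nonempty.

**Problem 2.2.** Given $\sigma$, $d$, and $N$, determine how large a finite set $\mathcal T$ can be.

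We use the following standard notions and results.

- The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of systems of quadratic equations with integer coefficients. It contains $\mathrm{NP}$ [8].
- Let a polynomial in $h$ variables have degree at most $D\ge2$. Its real zero set has at most $D(2D-1)^{h-1}$ connected components [9]. If its coefficients are $b$-bit integers, the existence of a real zero can be decided in time $b^{O(1)}D^{O(h)}$ [10].
- The exponential time hypothesis (ETH) asserts that, for some $\varepsilon_0>0$, satisfiability of 3-CNF formulas in $K$ variables cannot be decided in time $O(2^{\varepsilon_0K})$ [11].
- If a polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$ [12].

### 2.1 Motivation for short dwell times

The experimenter does not always control the switching, so a record may contain segments shorter than $n$. One can discard the switches at their ends, but the remaining data need not determine the bases. It is therefore natural to seek an extension of the algorithm in [1] that uses the whole record.

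An efficient exact extension would decide Problem 2.1. Problem 2.2 measures how far the equations are from being linear, and its answer does not depend on a complexity hypothesis.

### 2.2 Related work

The matching of local states across a switch appears in [2, 3] and is developed in [1], which is the closest earlier work. Identification without a minimum dwell time was treated in [4] by eliminating the state and applying an iterative estimation scheme.

Lauer [5, 6] proved that piecewise affine and switching linear regression are NP-hard, and gave polynomial-time algorithms for fixed dimension and number of modes. The difficulty there is the assignment of samples to modes. In our problem this assignment and all the submodels are given.

Kiefer, Marušić, and Worrell [7] showed that fitting a rational weighted automaton of given dimension to a finite sample is equivalent to the existential theory of the rationals. Their dimension is part of the input, and their sample is an arbitrary set of words. Our lower bounds concern one trajectory with a dwell time constraint and known local models, and the hardness already appears at order two.

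Encoding algebraic sets as solution sets follows the idea of Mnëv's universality theorem [13]. Guessing a small kernel to make a rank problem linear is familiar from the MinRank problem [14]. The grouping of Boolean variables in Section 6 is a standard device in lower bounds based on the ETH [15].

### 2.3 Contributions

1. The algorithm of [1] needs $d=0$ and a rank condition. We decide Problem 2.1 in time $L^{O(\sigma^2d^2)}$ for $d\ge1$, with no rank condition. Unlike the exponents in [5, 6], this one does not depend on the dimension. We also bound finite solution sets by $(\sigma dN)^{O(\sigma^2d^2)}$.

2. We show that, for $\sigma d\ge4$ and large $n$, the problem encodes arbitrary polynomial equations in $\Omega(\sigma^2d^2)$ unknowns. For unrestricted $n$, this makes the exponent of the count optimal up to a constant factor. The same holds for the running time under the ETH when $\sigma d$ is large.

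3. For every fixed $n\ge2$, with $d=1$ and unrestricted $\sigma$, we show that Problem 2.1 is $\exists\mathbb R$-complete. So is deciding that a hybrid input is not PE. Hence, unless $\mathrm P=\mathrm{NP}$, the dwell time in [1] cannot be lowered by one sample while keeping a polynomial-time test for all records.

All lower bounds use single-input/single-output (SISO) submodels that satisfy Assumption 2.1.

## 3 Interpolation conditions for short segments

Let $\xi_i$ be the local state at the start of segment $i$, and let $\eta_i$ be the local state after its last input. Write $\mathcal O_\nu(\delta)$ for the matrix with block rows $\hat C_\nu\hat A_\nu^j$, $0\le j<\delta$.

The data on segment $i$ prescribe $\mathcal O_{\nu_i}(\delta_i)\xi_i$. If one of these linear systems is inconsistent, then $\mathcal T=\emptyset$. Otherwise, we can compute vectors $a_i,b_i$ such that the states consistent with the segment are
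$$
\xi_i=a_i+\theta_i,\qquad \eta_i=b_i+\hat A_{\nu_i}^{\delta_i}\theta_i,\qquad \theta_i\in\ker\mathcal O_{\nu_i}(\delta_i). \tag{2}
$$
A matrix $T$ with nonsingular blocks and $T_1=I_n$ is a solution if and only if, for some $\theta=(\theta_0,\dots,\theta_{i^*})$,
$$
T_{\nu_i}\xi_i=T_{\nu_{i-1}}\eta_{i-1},\qquad 1\le i\le i^*. \tag{3}
$$

Although $\theta$ may have many components, it moves the states only within a small subspace. Put
$$
K_\nu=\ker\mathcal O_\nu(n-d),\qquad V_\nu=K_\nu+\hat A_\nu^{n-d}K_\nu .
$$
By observability, the rank of $\mathcal O_\nu(\delta)$ increases strictly with $\delta$ until it reaches $n$. Hence $\dim K_\nu\le d$. If $\delta\ge n-d$ and $\mathcal O_\nu(\delta)e=0$, then both $e$ and $\hat A_\nu^{\delta-n+d}e$ belong to $K_\nu$. The two unknown terms in (2) therefore lie in $V_{\nu_i}$.

Let $E=E_1\oplus\dots\oplus E_\sigma$ be the sum of $\sigma$ copies of $\mathbb R^n$, with inclusions $\iota_\nu$. We view $T$ as a map $E\to\mathbb R^n$. Set
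$$
V=\bigoplus_\nu\iota_\nu V_\nu,\qquad v=\dim V\le2\sigma d,
$$
$$
z_i=\iota_{\nu_i}a_i-\iota_{\nu_{i-1}}b_{i-1},\qquad
w_i(\theta)=\iota_{\nu_i}\theta_i-\iota_{\nu_{i-1}}\hat A_{\nu_{i-1}}^{\delta_{i-1}}\theta_{i-1}\in V .
$$
Then (3) says that $T$ vanishes on
$$
Z(\theta)=\operatorname{span}\{z_i+w_i(\theta):1\le i\le i^*\}.
$$
The spaces $W=V+Z(\theta)=V+\operatorname{span}\{z_i\}$ and $U_\nu=W\cap E_\nu$ do not depend on $\theta$.

Identify $V$ with $\mathbb R^v$. We define matrices $M_0(\theta),\dots,M_\sigma(\theta)$, each with $v$ rows and affine in $\theta$.

- For each vector $c$ in a basis of $\{c:\sum_i c_iz_i\in V\}$, the matrix $M_0(\theta)$ has the column $\sum_i c_i(z_i+w_i(\theta))$. Thus $\operatorname{im}M_0(\theta)=Z(\theta)\cap V$.
- For each vector $e$ in a basis of $U_\nu$, fix $c$ with $e-\sum_i c_iz_i\in V$. The corresponding column of $M_\nu(\theta)$ is $e-\sum_i c_i(z_i+w_i(\theta))$.

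For $H\in\mathbb R^{v\times v}$, put $\Lambda(H,\theta)=Z(\theta)+\ker H$. Call $(H,\theta)$ *admissible* if
$$
HM_0(\theta)=0,\qquad HM_\nu(\theta)\text{ has full column rank for }1\le\nu\le\sigma. \tag{4}
$$

**Lemma 3.1.**

(a) If $(H,\theta)$ is admissible, then $\Lambda(H,\theta)\cap V=\ker H$, and some solution vanishes on $\Lambda(H,\theta)$.

(b) Every solution vanishes on $\Lambda(H,\theta)$ for some admissible pair.

(c) If $\mathcal T$ is finite, the solution in (a) is unique and has kernel $\Lambda(H,\theta)$.

*Proof.* Suppose that $HM_0(\theta)=0$, and write $\Lambda=\Lambda(H,\theta)$. Then
$$
\Lambda\cap V=(Z(\theta)\cap V)+\ker H=\ker H.
$$
Since $\Lambda\subset W$, we have $\Lambda\cap E_\nu=\Lambda\cap U_\nu$. The vector of $U_\nu$ with coordinates $g$ is congruent to $M_\nu(\theta)g\in V$ modulo $Z(\theta)$. It therefore lies in $\Lambda$ exactly when $HM_\nu(\theta)g=0$. So the rank conditions in (4) are equivalent to
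$$
\Lambda\cap E_\nu=\{0\},\qquad 1\le\nu\le\sigma. \tag{5}
$$

For (a), consider the vector space of all linear maps $T:E\to\mathbb R^n$ that vanish on $\Lambda$. By (5), each $\det T_\nu$ is a nonzero polynomial on this space. All the blocks are thus nonsingular on a dense open subset, and there $T_1^{-1}T$ is a solution.

For (b), take $\theta$ from (3) and choose $H$ with $\ker H=V\cap\ker T$. Then $HM_0(\theta)=0$ and $\Lambda\subset\ker T$, which gives (5).

For (c), suppose that $\dim E/\Lambda>n$. Every map in (a) then has a kernel strictly larger than $\Lambda$. The maps vanishing on one such kernel form a proper subspace, and finitely many proper subspaces cannot cover a dense set. Hence $\mathcal T$ is infinite. If $\mathcal T$ is finite, we must therefore have $\ker T=\Lambda$. This kernel and the condition $T_1=I_n$ determine $T$. $\square$

If $v=0$, and in particular if $d=0$, a solution exists exactly when all the $U_\nu$ vanish. A finite solution set then has at most one element.

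## 4 Basis consistency algorithm

We now eliminate $\theta$ from (4). Assume that $v\ge1$. Assume also that $\dim U_\nu\le v$ for all $\nu$, since otherwise (4) is impossible.

Introduce a homogenizing coordinate $\vartheta_0$, and write $\vartheta=(\vartheta_0,\theta)\in\mathbb R^\ell$, where $\ell\le dN+1$. Multiplying the constant terms by $\vartheta_0$ makes each $M_\nu$ linear in $\vartheta$. Let $S(H)$ be the symmetric matrix of the quadratic form $\vartheta\mapsto\|HM_0(\vartheta)\|_F^2$. Put
$$
\pi_0(H,\vartheta)=\vartheta_0,\qquad
\pi_\nu(H,\vartheta)=\det\big(M_\nu(\vartheta)^\top H^\top HM_\nu(\vartheta)\big),\quad 1\le\nu\le\sigma,
$$
with an empty determinant equal to one.

The matrix $H$ belongs to an admissible pair if and only if $\pi_0\cdots\pi_\sigma$ is nonzero somewhere on $\ker S(H)$. Since this kernel is a vector space, it is equivalent to require that no factor vanish identically on it.

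Expand
$$
\det(\lambda I+S(H))=\sum_j\rho_j(H)\lambda^j,\qquad
\operatorname{adj}(\lambda I+S(H))=\sum_jJ_j(H)\lambda^j .
$$
Diagonalizing $S(H)$ shows that its kernel has dimension $j\ge1$ exactly when $\rho_0=\dots=\rho_{j-1}=0\ne\rho_j$. In that case $J_{j-1}/\rho_j$ is the orthogonal projector onto the kernel.

Each $\pi_\nu$ has degree at most $2v$ in $\vartheta$. By Newton's interpolation formula, a polynomial of this degree is zero if it vanishes on
$$
\Delta=\{\zeta\in\mathbb Z_{\ge0}^{\ell}:\zeta_1+\dots+\zeta_\ell\le2v\},\qquad |\Delta|\le(\ell+1)^{2v}.
$$
For $1\le j\le\ell$, define a polynomial in $H$ and one further variable $\lambda$ by
$$
F_j(H,\lambda)=\sum_{l<j}\rho_l(H)^2+
\Big(1-\lambda\rho_j(H)\prod_{\nu=0}^{\sigma}\sum_{\zeta\in\Delta}\pi_\nu\big(H,J_{j-1}(H)\zeta\big)^2\Big)^2. \tag{6}
$$
Let $\mathcal H_j$ be the projection of its real zero set onto the $H$ coordinates. By the preceding discussion, $\mathcal H_j$ consists of the matrices $H$ that belong to an admissible pair and satisfy $\dim\ker S(H)=j$.

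> **Algorithm 1. Basis consistency**
>
> **Inputs:** the record, the local models, and $d$.
>
> 1. Compute (2). Reject if a segment is inconsistent.
> 2. Compute $V$, $U_\nu$, and $M_\nu$. Reject if some $\dim U_\nu>v$. Otherwise, accept if $v=0$.
> 3. Form $F_1,\dots,F_\ell$. Accept if one of them has a real zero, and reject otherwise.
>
> **Output:** whether $\mathcal T$ is nonempty.

**Theorem 4.1.** Let $d\ge1$. Algorithm 1 solves Problem 2.1 in time $L^{O(\sigma^2d^2)}$. If $\mathcal T$ is finite, then $|\mathcal T|\le(\sigma dN)^{O(\sigma^2d^2)}$. The implied constants are absolute.

*Proof.* Correctness follows from Lemma 3.1 and the description of $\mathcal H_j$. Steps 1 and 2 are rational linear algebra, and the case $v=0$ was settled above.

Each $F_j$ has $v^2+1$ variables and degree $O(\sigma v\ell)$. After denominators are cleared, its coefficients have $L^{O(1)}$ bits, because the determinants and products in (6) have polynomial size and $\log|\Delta|=L^{O(1)}$. Evaluation on an integer grid, followed by interpolation, computes $F_j$ in time $L^{O(v^2)}$. By [10], the test for a real zero has the same cost.

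Now let $\mathcal T$ be finite. For an admissible pair, Lemma 3.1 gives $\dim\Lambda=(\sigma-1)n$ and $\Lambda\cap V=\ker H$. Since $\Lambda+V=W$, the dimension of $\ker H$ is the same for all admissible pairs.

For $T\in\mathcal T$, let $\mathcal H_j(T)$ be the set of $H\in\mathcal H_j$ such that
$$
\ker H=V\cap\ker T,\qquad
T(\vartheta_0z_i+w_i(\theta))=0\quad\text{for all }i\text{ and all }\vartheta\in\ker S(H).
$$
This set is closed in $\mathcal H_j$, since $\dim\ker H$ is constant there and the projector $J_{j-1}/\rho_j$ is continuous.

These sets cover $\mathcal H_j$. Indeed, fix $H\in\mathcal H_j$. The vectors at which $\pi_0\cdots\pi_\sigma\ne0$ are dense in $\ker S(H)$. By Lemma 3.1, each of them satisfies the equations $T(\vartheta_0z_i+w_i(\theta))=0$ for some solution $T$ with $V\cap\ker T=\ker H$. These equations define finitely many subspaces, so one of the subspaces contains $\ker S(H)$.

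If $H\in\mathcal H_j(T)$, then $T$ vanishes on $\Lambda(H,\theta)$ for every admissible pair $(H,\theta)$. By Lemma 3.1(c), the sets $\mathcal H_j(T)$ are disjoint. By parts (b) and (c), every solution has a nonempty $\mathcal H_j(T)$ for some $j$.

Each $\mathcal H_j(T)$ is thus a union of connected components of $\mathcal H_j$. Consequently, $|\mathcal T|$ is at most the total number of components of $\mathcal H_1,\dots,\mathcal H_\ell$. By [9], this number is at most $\ell\,(O(\sigma v\ell))^{v^2+1}$. $\square$

## 5 Records with prescribed solution sets

### 5.1 Shift registers and runs

From now on, the local models are the SISO shift registers
$$
\hat A_\nu\xi+\hat B_\nu u=(\xi^{2},\dots,\xi^{n},\ \alpha_\nu\xi^{1}+u)^\top,\qquad
y=\xi^1,\qquad \alpha_\nu=\frac1{\nu+1}, \tag{7}
$$
where superscripts denote coordinates. Their transfer functions are $1/(z^n-\alpha_\nu)$, so Assumption 2.1 holds.

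Let $e_1,\dots,e_n$ be the columns of $I_n$. Let $P_j$ and $Q_j$ consist of its first and last $j$ columns, respectively. Take $0\le j<n$ and vectors $a,b$ such that the last $j$ entries of $a$ and the first $j$ entries of $b$ vanish. Denote by $[\nu;a,b]_j$ the segment of mode $\nu$ and length $n-j$ whose $l$-th output is $a^l$ and whose $l$-th input is $b^{j+l}-\alpha_\nu a^l$.

Iterating (7) shows that the initial and final local states consistent with this segment are exactly
$$
\xi=a+Q_j\tau,\qquad \eta=b+P_j\tau,\qquad \tau\in\mathbb R^j. \tag{8}
$$
For $j=0$ both states are prescribed. For $j>0$ an unobserved vector $\tau$ moves from the last coordinates to the first.

A *run* is a sequence of such segments, with different modes in adjacent segments, that begins with some $[\nu;0,b]_0$ and ends with some $[\mu;a,0]_0$. Runs can be concatenated. If equal modes meet, we insert a segment $[\mu;0,0]_0$ of another mode. Equation (3) reads $0=0$ at each junction, so the concatenation imposes exactly the conditions of its runs.

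Two runs will be used repeatedly. For $\mu\ne\nu$, the *pin* $[\nu;0,a]_0\,[\mu;b,0]_0$ imposes $T_\nu a=T_\mu b$. For $\mu,\mu'\ne\nu$, the *passage*
$$
[\mu;0,a']_0\ [\nu;a,b]_j\ [\mu';b',0]_0
$$
imposes that, for some $\tau\in\mathbb R^j$,
$$
T_\mu a'=T_\nu(a+Q_j\tau),\qquad T_\nu(b+P_j\tau)=T_{\mu'}b'. \tag{9}
$$

Below, $\mathcal F$ is a finite system of polynomial equations over $\mathbb Q$ in $t_1,\dots,t_s$, with real zero set $\mathcal Z$. Its size $L_0$ is $s$ plus the length of its list of terms, with coefficients in binary and exponents in unary.

### 5.2 A given number of modes and a given deficit

Let $q=\lfloor\sigma/2\rfloor$ and $r=qd$.

**Theorem 5.1.** Suppose that $1\le s\le r(r-1)/2$ and $n\ge8rdL_0$. There is a SISO instance with $\sigma$ modes, order $n$, dwell times at least $n-d$, and length $N=O(\sigma n^2)$, together with a polynomial bijection $\mathcal Z\to\mathcal T$ whose inverse is linear. The instance is rational and can be computed in time polynomial in $n$. No two segments shorter than $n$ are adjacent.

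*Proof.* **Step 1: a bilinear form of the equations.** Let $X(t)$ be an $r\times r$ upper triangular matrix with unit diagonal. Place $t_1,\dots,t_s$ in distinct positions above the diagonal, and set the remaining entries to zero. We replace $\mathcal F$ by equations
$$
X(t)\beta_l(t)=\gamma_l(t),\qquad 1\le l\le\kappa, \tag{10}
$$
in an enlarged vector $t\in\mathbb R^{s'}$, where $\beta_l$ and $\gamma_l$ are affine.

To multiply an existing unknown $t_i$ by an entry in column $j$ of $X$, take $\beta_l$ to be $t_i$ times the $j$-th unit vector of $\mathbb R^r$. Take $\gamma_l$ to consist of $r$ new unknowns. One of them is the desired product. Repeating this gives an unknown for each nonconstant monomial of $\mathcal F$. The equations of $\mathcal F$ then become affine, and are written as (10) with $\beta_l=0$.

We also include the $r$ identities in which $\beta_l$ is a unit vector and $\gamma_l(t)$ is the corresponding column of $X(t)$.

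Every new unknown is a polynomial in $t_1,\dots,t_s$. Hence the solutions of (10) correspond bijectively to $\mathcal Z$. Moreover, $s'\le2rL_0$ and $\kappa\le L_0+r$.

**Step 2: fixing the frame.** Put $P=P_d$ and $Q=R_1=Q_d$. Among the remaining columns of $I_n$, choose distinct ones to serve as:

- the columns of $n\times d$ matrices $R_2,\dots,R_q$;
- vectors $f_{i,j}$, for $1\le i\le s'$ and $0\le j\le d$;
- vectors $h_l$, for $1\le l\le\kappa$.

This is possible because $d+r+s'(d+1)+\kappa\le8rdL_0$. Call the unused columns spare, and put $R=[R_1\ \cdots\ R_q]$.

If $\sigma$ is odd, pin $T_\sigma=I_n$; this mode is not used again. For $2\le\nu\le2q$, let $\bar\nu=\nu$ if $\nu\le q$, and $\bar\nu=\nu-q$ otherwise. By pins against mode 1, require $T_\nu$ to fix the spare columns and to satisfy
$$
\begin{gathered}
T_\nu P=P,\qquad T_\nu[R_2\ \cdots\ R_q]=(R\text{ with block }\bar\nu\text{ deleted}),\\
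T_\nu Q=R_\nu\quad\text{if }\nu\le q .
\end{gathered} \tag{11}
$$

**Step 3: storing the unknowns.** For every $i$ and every $1\le j\le d$, add the passage that imposes
$$
f_{i,0}=T_2(f_{i,0}+Q_j\tau),\qquad T_2(f_{i,j}+P_j\tau)=f_{i,j}.
$$
Since $T_2$ is nonsingular, the vector $Q_j\tau$ is the same in all $d$ passages with a given $i$. For $j=1$ it is a multiple of $e_n$. Call the coefficient $t_i$. Then $P_j\tau=t_ie_j$ in the $j$-th passage.

Add the pins $T_\nu f_{i,j}=T_2f_{i,j}$ for $3\le\nu\le2q$ and $0\le j\le d$. Given (11), the runs of this step say exactly that, for some $t\in\mathbb R^{s'}$ and all $2\le\nu\le2q$,
$$
T_\nu f_{i,0}=f_{i,0}-t_iT_2e_n,\qquad
T_\nu f_{i,j}=f_{i,j}-t_ie_j\quad(1\le j\le d). \tag{12}
$$

We can now force an unobserved vector to equal any affine function of $t$. Let $\psi(t)=\psi(0)+Gt\in\mathbb R^d$, and put $f_\psi=\sum_{i}\sum_{j=1}^dG_{ji}f_{i,j}$. By (12), $T_\nu f_\psi=f_\psi-PGt$ for $2\le\nu\le2q$. Hence each of the equations
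$$
\begin{aligned}
T_\nu(f_\psi+P\tau)&=T_1(f_\psi+P\psi(0)) &&(2\le\nu\le2q),\\
T_1(-f_\psi+P\tau)&=T_2(-f_\psi+P\psi(0)) &&(\nu=1)
\end{aligned} \tag{13}
$$
is equivalent to $\tau=\psi(t)$.

**Step 4: imposing the equations.** Fix $l$. Split the vector $(-\gamma_l,\beta_l)$, of length $2r$, into affine maps $\psi_1,\dots,\psi_{2q}$ with values in $\mathbb R^d$.

For each $1\le\nu\le2q$, add a passage through mode $\nu$ with $j=d$. Its first equation in (9) is $T_{\nu-1}h_l=T_\nu(h_l+Q\tau)$, where $T_0$ means $T_{2q}$. Its second equation is (13) with $\psi=\psi_\nu$. These passages impose exactly
$$
T_{\nu-1}h_l=T_\nu h_l+T_\nu Q\psi_\nu(t),\qquad 1\le\nu\le2q. \tag{14}
$$
The equations with $\nu\ge2$ determine all the $T_\nu h_l$ from $T_1h_l=h_l$. Given these, the equation with $\nu=1$ is equivalent to the sum of all $2q$ equations. By (11), that sum is
$$
[T_{q+1}Q\ \cdots\ T_{2q}Q]\,\beta_l(t)=R\gamma_l(t). \tag{15}
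$$
For the $r$ identities in (10), equation (15) gives
$$
[T_{q+1}Q\ \cdots\ T_{2q}Q]=RX(t). \tag{16}
$$
Since $R$ has full column rank, the remaining equations (15) are then equivalent to (10).

**Step 5: the bijection.** We have shown that every solution $T$ gives a solution of (10), with $t_i=-e_1^\top T_2f_{i,1}$.

Conversely, let $t$ solve (10). The pins and equations (16), (12), and (14) prescribe every column of every $T_\nu$ as a polynomial in $t$. The resulting matrices satisfy the equations of all the runs. It remains to check that they are nonsingular.

Each $T_\nu$ preserves $\operatorname{im}P\oplus\operatorname{im}R$ and induces the identity on the quotient by this subspace. It is also the identity on $\operatorname{im}P$. It preserves $\operatorname{im}R$, and in the basis $R$ it acts as a column permutation of one of two matrices: $I_r$, or $I_r$ with block column $\bar\nu$ replaced by that of $X(t)$. Both are upper triangular with unit diagonal. Thus $\det T_\nu=\pm1$.

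There are $O(\sigma n)$ runs, each of length $O(n)$. Every short segment lies between two segments of length $n$. $\square$

### 5.3 A given order and a deficit of one

The order in Theorem 5.1 grows with $\mathcal F$. If the number of modes may grow instead, any order $n\ge2$ suffices. We pass one unobserved scalar through consecutive short segments and use it as a register.

**Theorem 5.2.** Let $n\ge2$. There is a rational SISO instance of order $n$, with $2s+3$ modes and dwell times at least $n-1$, whose solutions correspond bijectively to the points of $\mathcal Z$ with no zero coordinate. The solution corresponding to $t$ has the numbers $t_i$ and $t_i^{-1}$ in fixed positions, and its other entries are $0$ or $1$. The instance can be computed in time polynomial in $n$ and $L_0$.

*Proof.* Label the modes $1,2,3$ and $i^+,i^-$ for $1\le i\le s$. Use pins to impose $T_\nu e_l=e_l$ for all $\nu$ and $1<l<n$, and
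$$
T_2e_n=e_1,\qquad T_2e_1=T_3e_n=e_1+e_n,\qquad T_3e_1=e_n,\qquad T_{i^\pm}e_n=e_1 .
$$
Only the columns $T_{i^\pm}e_1$ remain free.

Say that the register holds $w$ at a switch if the state of (1) there is $we_1$. Define two instructions:
$$
\begin{aligned}
\mathrm{Add}(c)&=[2;0,ce_n]_1\ [3;-ce_1,0]_1\ [1;0,0]_1,\\
\mathrm{Mul}(i^\pm)&=[i^\pm;0,0]_1\ [1;0,0]_1 .
\end{aligned}
$$

Suppose that the register holds $w$ before $\mathrm{Add}(c)$. By (8), the first segment forces $\tau=w$ and ends in the state $(w+c)e_1+we_n$. The second starts in the state $\tau e_1+(\tau-c)e_n$. It therefore forces $\tau=w+c$, and it ends in $(w+c)e_n$. The third ends in $(w+c)e_1$. Thus the instruction adds $c$ to the register and imposes no other condition.

Similarly, $\mathrm{Mul}(i^\pm)$ requires $wT_{i^\pm}e_1=w'e_n$ for some $w'$, and leaves $w'$ in the register.

Placing a list of instructions between $[1;0,w_0e_1]_0$ and $[2;w_1e_n,0]_0$ gives a run. This run requires the instructions to take the register from $w_0$ to $w_1$.

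For each $i$, require $\mathrm{Mul}(i^+)\,\mathrm{Mul}(i^-)$ to take $1$ to $1$. This says exactly that
$$
T_{i^+}e_1=t_ie_n,\qquad T_{i^-}e_1=t_i^{-1}e_n
$$
for some $t_i\ne0$. All the $T_\nu$ are then nonsingular, and $\mathrm{Mul}(i^\pm)$ multiplies the register by $t_i^{\pm1}$.

To add $c$ times a monomial to the register, divide by the monomial, add $c$, and multiply by the monomial. For each polynomial of $\mathcal F$, add its terms in this way and require the register to go from $0$ to $0$. These runs impose exactly $t\in\mathcal Z$. $\square$

In both constructions, the record can be made to determine the local models as well. For each $\nu$, append a separate segment of length $3n+1$ that starts from zero. Give it input $1$ at its time $n$, input $-\alpha_\nu^2$ at its time $3n$, and input zero otherwise. It ends at zero, so $\mathcal T$ is unchanged.

In any model of order $n$, the first $n$ zero outputs of this segment force a zero free response by the Cayley–Hamilton theorem. The remaining outputs give the Markov parameters of indices $0,\dots,2n$, which determine (7) up to similarity. The lower bounds for Problem 2.1 therefore also apply to deciding whether any LSS of order $n$ fits a record with known switching.

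## 6 Lower bounds

We first draw the consequences for fixed order.

**Theorem 6.1.** Fix $n\ge2$, let $d=1$, and let $\sigma$ be unrestricted. The following hold for SISO systems.

(a) Problem 2.1 is $\exists\mathbb R$-complete.

(b) Given a rational LSS started at zero and a rational hybrid input, deciding that the input is not PE is $\exists\mathbb R$-complete.

(c) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds $T$, even under the promise that the solution exists, is unique, and has entries in $\{0,1,-1\}$.

(d) For every $s\ge1$, there is a rational instance with $2s+3$ modes whose unique solution has an entry of degree $3^s$ over $\mathbb Q$.

*Proof.* Equations (2) and (3), together with $T_\nu T_\nu'=I_n$ for new unknowns $T'_\nu$, are at most quadratic. They express the existence of a solution. Two copies of them, with the equation $\langle Y,T-\tilde T\rangle=1$ in a new matrix $Y$, express the existence of two different solutions. This proves membership in $\exists\mathbb R$ in (a) and (b).

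For hardness, we remove the restriction to nonzero coordinates in Theorem 5.2. Replace each real unknown $w$ by $(t'-t-1)/2$, and add the equation $t=w^2+1$. Then $t'=(w+1)^2+1$, so $t$ and $t'$ are nonzero and are determined by $w$. For systems of bounded degree, the size grows polynomially. This proves (a).

For (b), let $g_l(w)=0$ be a quadratic system. Apply the same construction to
$$
z(z-1)=0,\qquad zg_l(w)=0,\qquad (1-z)w_i=0\qquad\text{for all }l,i .
$$
The zero $(w,z)=(0,0)$ gives an explicit rational LSS that generates the record from the zero state. A second solution exists exactly when the original system is solvable.

For (c), encode truth values by $t_i^2=1$, and each clause by a vanishing product of at most three factors $1\pm t_i$. The solutions of the instance correspond bijectively to the satisfying assignments. Now apply [12].

For (d), use $t_1^3=2$ and $t_{i+1}^3=t_i$. There is one real zero, and its last coordinate has the minimal polynomial $z^{3^s}-2$ by Eisenstein's criterion. $\square$

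Two modes also suffice for hardness, with a deficit that is small relative to $n$.

**Corollary 6.1.** For every fixed $0<\varepsilon<1$, Problem 2.1 is $\exists\mathbb R$-complete for SISO instances with two modes, unrestricted order $n$, and dwell times at least $n-n^\varepsilon$.

*Proof.* Membership was shown above. For hardness, apply Theorem 5.1 to a quadratic system, with $\sigma=2$, $r=d=s+1$, and $n=\max\{8d^2L_0,\ d^{\lceil1/\varepsilon\rceil}\}$. $\square$

The main result combines the algorithm with the construction of Section 5.2.

**Theorem 6.2.** There are absolute constants $c,C>0$ for which the following hold. Fix $\sigma\ge2$ and $d\ge1$, and let the order $n$ be unrestricted.

(a) Problem 2.1 can be solved in time $O(L^{C\sigma^2d^2})$. Every finite solution set has at most $(\sigma dN)^{C\sigma^2d^2}$ elements.

(b) If $\sigma d\ge4$, there are SISO instances of arbitrarily large length $N$ whose solution sets are finite and have at least $N^{c\sigma^2d^2}$ elements.

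(c) If the ETH holds, there are $c',c_0>0$, independent of $\sigma$ and $d$, such that for $\sigma d\ge c_0$ no algorithm solves Problem 2.1 in time $O(L^{c'\sigma^2d^2})$, even for SISO instances.

*Proof.* Part (a) is Theorem 4.1. For the other parts, note that $\sigma d\ge4$ implies $r=d\lfloor\sigma/2\rfloor\ge2$. Take
$$
s=\frac{r(r-1)}2\ge\frac{r^2}4\ge\frac{\sigma^2d^2}{36},
$$
and use Theorem 5.1 with $n=8rdL_0$. Below, $c_1$ and $c_2$ are absolute constants.

For (b), let $D\ge\sigma d$, and let $\mathcal F$ be
$$
(t_i-1)(t_i-2)\cdots(t_i-D)=0,\qquad 1\le i\le s. \tag{17}
$$
Its size is $(sD)^{O(1)}$, so the record satisfies $D\le N\le D^{c_1}$. The number of solutions is exactly $D^s\ge N^{s/c_1}$.

For (c), take a 3-CNF formula in $K$ variables without repeated clauses. Divide the variables into $s$ groups of size $\lceil K/s\rceil$, adding dummy variables if necessary. Put $D=2^{\lceil K/s\rceil}$, and let the $D$ values of $t_i$ in (17) enumerate the assignments to group $i$.

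For each literal, Lagrange interpolation gives a polynomial in one $t_i$ that equals $0$ where the literal is true and $1$ where it is false. Its degree is less than $D$, and its coefficients have $D^{O(1)}$ bits. For each clause, add to (17) the equation stating that the product of its literal polynomials is zero.

The resulting system is solvable exactly when the formula is satisfiable. The corresponding instance is constructed in time $(\sigma dKD)^{c_2}$. Since $\sigma$ and $d$ are fixed, an algorithm with running time $O(L^{c'\sigma^2d^2})$ would decide satisfiability in time
$$
K^{O(1)}\,2^{c_2(1+c'\sigma^2d^2)K/s}\le K^{O(1)}\,2^{c_2(1/s+36c')K}.
$$
For small $c'$ and large $c_0$, we have $c_2(1/s+36c')<\varepsilon_0$. This contradicts the ETH. $\square$

## 7 Numerical example

A short exact example shows the mechanism of Theorem 5.2. Take $n=\sigma=2$, the local models (7), and the following record.

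| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\varphi(k)$ | 1 | 1 | 2 | 2 | 1 | 1 | 2 | 1 | 2 | 1 | 2 | 2 |
| $u(k)$ | 1 | 0 | 0 | $-1/3$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 | $-2/3$ |
| $y(k)$ | 0 | 0 | 0 | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 2 |

The first four samples pin $T_2e_2=e_1$. Next, $x(6)=e_1$ and $x(7)=T_2e_1$. The output $y(7)=0$ therefore forces $T_2e_1=te_2$ for some $t\ne0$. The second submodel becomes
$$
A_2=\begin{pmatrix}0&1/(3t)\\ t&0\end{pmatrix},\qquad B_2=e_1,\qquad C_2=\begin{pmatrix}0&1/t\end{pmatrix}.
$$
The states at times $7,\dots,11$ are $te_2$, $te_1$, $t^2e_2$, $t^2e_1$, and $t^3e_2$. Hence $y(11)=t^2$, and there are exactly two solutions, given by $t=\pm\sqrt2$.

The two systems have different input-output maps, since their Markov parameters $C_2B_1=1/t$ differ. By Lemma 3.1, no record with dwell times at least $n$ has exactly two solutions.

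## 8 Conclusions

We determined the worst-case cost of relaxing the dwell time condition in the basis transformation problem. With $\sigma$ modes, a deficit of $d$ samples, and unrestricted order, the exponent $\sigma^2d^2$ governs the size of finite solution sets for $\sigma d\ge4$. Under the ETH, it also governs the running time for large $\sigma d$. When the number of modes is unrestricted, a deficit of one sample makes the problem $\exists\mathbb R$-complete at every fixed order $n\ge2$.

The lower bounds concern exact, specially designed records. They do not exclude fast algorithms for long records with random inputs. We have not determined the constant factors in the exponents, or the optimal exponent when $n$ is fixed together with $\sigma$ and $d$.
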